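\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\TE}{TE}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\im}{\mathcal{IM}}
\newcommand{\mtp}{{\rm MTP}_2}

\title[Collinearity in positive partial correlation graphs]{The cost of collinearity in positive transelliptical partial correlation graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The sample size needed to learn a sparse Gaussian graphical model does not depend on how collinear the variables are. We show that this fails for positive transelliptical distributions, and we determine by how much. Suppose that the partial correlation graph on $d\geq 6$ vertices has degree at most a fixed $\Delta\geq 3$, that its nonzero partial correlations are at least $\alpha\leq 1/12$, and that the variance inflation factors are at most $\kappa\geq 4$. In the worst case over margins and generators, recovering the graph takes a sample of order
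$$\alpha^{-2}\min\{\kappa,\sqrt{\kappa/\alpha}\}\log d.$$
The lower bound holds for all estimators, and it is attained in polynomial time from ranks. For totally positive Gaussian copulas and fixed $\alpha$, the order is $\log d+\kappa^{1/4}\sqrt{\log d}$. If partial correlations may have either sign and $\Delta\geq5$, it is $\alpha^{-2}\kappa^2\log d$. Thus, for fixed $\alpha$, positivity lowers the exponent of $\kappa$ from $2$ to $1/2$.
\end{abstract}

\maketitle

\section{Introduction}

Rank correlations make it possible to fit graphical models without specifying the margins or the tails of the data (Liu et al., 2012a,b; Barber and Kolar, 2018). Rossell and Zwiernik (2021) showed that the resulting partial correlation graphs keep much of their Gaussian meaning. They also proved that a transelliptical distribution with a missing edge can be multivariate totally positive of order two ($\mtp$) only if its copula is Gaussian. Following Agrawal et al.\ (2022), they therefore studied the weaker requirement that all partial correlations be nonnegative. They showed that it preserves properties used in structure learning, such as partial faithfulness, and found that it improved the fit to stock returns.

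We ask how far this analogy with the Gaussian case extends from populations to samples. Is a positive transelliptical graph as easy to learn as a Gaussian one? If not, does positivity provably help? Two definitions make these questions precise.

\begin{defn}
Let $\Sigma$ be a positive definite $d\times d$ correlation matrix. We write $Y\sim\TE(\Sigma)$ if, for some strictly increasing functions $f_1,\ldots,f_d$,
$$X:=(f_1(Y_1),\ldots,f_d(Y_d))=\xi\,\Sigma^{1/2}U,$$
where $U$ is uniform on the unit sphere and $\xi>0$ is independent of $U$. We call the law of $\xi$ the generator.
\end{defn}

Put $K=\Sigma^{-1}$. The partial correlations are $-K_{ij}/\sqrt{K_{ii}K_{jj}}$, and the graph $G(K)$ joins $i\neq j$ when $K_{ij}\neq0$. The distribution is \emph{positive} if $K$ is an M-matrix, that is, $K_{ij}\leq0$ for $i\neq j$. We then write $\Sigma\in\im$. The entry $K_{ii}$ is the variance inflation factor of $X_i$, the usual measure of collinearity.

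\begin{defn}
Call $\Sigma$ \emph{admissible} if $G(K)$ has degree at most $\Delta$, every nonzero partial correlation has absolute value at least $\alpha$, and $\max_iK_{ii}\leq\kappa$. Let $\cT$ be the class of $d$-variate transelliptical distributions with admissible $\Sigma$. Let $\cT^+$ consist of its positive members, $\cN^+$ of its positive members with Gaussian $X$, and $\cE$ of its members with $Y=X$.

For a class $\mathcal C$, let $n^*(\mathcal C)$ be the least $n$ for which some estimator, possibly randomized, recovers $G(K)$ from $n$ independent observations with probability at least $2/3$ under every member of $\mathcal C$.
\end{defn}

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We assume that
$$d\geq6,\qquad \Delta\geq3,\qquad 0<\alpha\leq\tfrac1{12},\qquad\kappa\geq4,$$
and we put
$$N=\frac{\log d}{\alpha^2},\qquad\psi=\min\Big\{\kappa,\sqrt{\frac{\kappa}{\alpha}}\Big\}.$$

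\begin{thm}\label{th:main}
Under these assumptions,
\begin{align}
cN\psi\;\leq\; n^*(\cT^+)&\;\leq\; C\Delta^{5/2}N\psi,\label{eq:main1}\\
c\big(N+\kappa^{1/4}\sqrt N\big)\;\leq\; n^*(\cN^+)&\;\leq\; C\Delta^2\big(N+(\kappa/\alpha)^{1/4}\sqrt N\big).\label{eq:main2}
\end{align}
Both upper bounds are attained by polynomial-time estimators that use only ranks and do not need to know $\kappa$.
\end{thm}

For fixed $\Delta$, \eqref{eq:main1} is sharp in $d$, $\alpha$ and $\kappa$ simultaneously. When $\kappa\geq1/\alpha$, the dependence on the edge strength is $\alpha^{-5/2}$ rather than the customary $\alpha^{-2}$. Together with two benchmarks proved in Section~\ref{sec:bench}, the theorem gives the following orders for fixed $\alpha$ and fixed $\Delta\geq5$.
\begin{center}
\medskip
\begin{tabular}{ll}
\hline
Class & Order of $n^*$\\
\hline
elliptical, $\cE$ & $\log d$\\
$\mtp$ Gaussian copula, $\cN^+$ & $\log d+\kappa^{1/4}\sqrt{\log d}$\\
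positive transelliptical, $\cT^+$ & $\kappa^{1/2}\log d$\\
transelliptical, $\cT$ & $\kappa^2\log d$\\
\hline
\end{tabular}
\medskip
\end{center}
The second and third rows give the price of relaxing $\mtp$ to nonnegative partial correlations. The third and fourth give the benefit that the relaxation retains.

The closest earlier results concern Gaussian data. Misra et al.\ (2020) proved that $C\Delta N$ observations suffice with no condition on $\kappa$. For M-matrices, Kelner et al.\ (2020) removed the factor $\Delta$, and they also gave polynomial-time algorithms whose guarantees are free of $\kappa$. For Gaussian graphs of bounded degree, positivity therefore leaves the order of the sample size unchanged. Theorem~\ref{th:main} shows that no guarantee free of $\kappa$ survives unknown margins, even under $\mtp$. The rank-based guarantees cited at the start depend on bounds for the eigenvalues or norms of $K$, and they do not use positivity. In the negative direction, Singh and P\'oczos (2017) showed that rank-based estimation of mutual information breaks down as a correlation tends to one. Our lower bounds quantify a related obstruction for graphs.

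The proof rests on one comparison. The hardest edges join two pairs of nearly identical variables. In the worst case, an observation is informative about such an edge only if both pairs have discordant signs. We bound the probability of this event by a geometric quantity $p$. We then show that, under positivity, the covariance between the two within-pair differences is $O(p^2)$. The covariances that are hardest to estimate can thus be replaced by zero.

Section~\ref{sec:prelim} collects known facts. Section~\ref{sec:lower} proves the lower bounds in Theorem~\ref{th:main}, and Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:bench} treats the classes $\cT$ and $\cE$. Variables are indexed by $i,j,k,l$ and observations by $a,b$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Signs and angles}

Write $\Sigma_{ij}=\langle u_i,u_j\rangle$ for unit vectors $u_i$, and let $\theta_{ij}=\arccos\Sigma_{ij}$. These angles satisfy the triangle inequality. The residual variance $1/K_{ii}$ is at most $1-\Sigma_{ij}^2$, so for admissible $\Sigma$,
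\begin{equation}\label{eq:minangle}
\theta_{ij}\geq\sin\theta_{ij}\geq K_{ii}^{-1/2}\geq\kappa^{-1/2}\qquad(i\neq j).
\end{equation}

\begin{lem}[Lindskog et al., 2003]\label{lem:sign}
Let $Y,Y'$ be independent copies of a $\TE(\Sigma)$ vector. Then $S=\sign(Y-Y')$ has the law of $\sign(Z)$, where $Z\sim N(0,\Sigma)$, and $\E S_iS_j=1-2\theta_{ij}/\pi$.
\end{lem}

The statement about the whole vector $S$ holds because $\Sigma^{-1/2}(X-X')$ is rotation invariant and almost surely nonzero.

\subsection{Three classical tools}

\begin{lem}[see Johnson and Smith, 2011]\label{lem:im}
A matrix in $\im$ has nonnegative entries, and its principal submatrices belong to $\im$.
\end{lem}

\begin{lem}[see Janson, 1997]\label{lem:mehler}
Let $H_k$ be the orthonormal Hermite polynomials for the standard normal law. Then $\|H_k\|_4\leq3^{k/2}$. A standard normal pair $(\zeta,\zeta')$ with correlation $r\in[0,1)$ has density $\sum_{k\geq0}r^kH_k(x)H_k(x')$ with respect to the independent pair. Consequently, $\cov(g(\zeta),h(\zeta'))^2\leq r^2\var g(\zeta)\var h(\zeta')$.
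\end{lem}

\begin{lem}[Product Ramsey theorem; see Graham et al., 1990]\label{lem:ramsey}
Colour the $d$-tuples $(A_1,\ldots,A_d)$ of $n$-element subsets of $\mathbb N$ with finitely many colours. For every $m$ there are $m$-element sets $I_1,\ldots,I_d\subset\mathbb N$ such that all tuples with $A_i\subseteq I_i$ for every $i$ have the same colour.
\end{lem}

\section{Lower bounds under positivity}\label{sec:lower}

\subsection{Reduction to ranks and to signs}

The rank matrix of an $n\times d$ sample records the order within each column. Restricting attention to it is usually justified by invariance; see Hoff et al.\ (2014). We need a minimax statement, for which we adapt a Ramsey argument from the theory of comparison algorithms (Moran et al., 1985).

\begin{lem}\label{lem:rank}
Let $P_0,\ldots,P_J$ be laws on $\R^d$ with densities, and let $G_0,\ldots,G_J$ be graphs. Suppose that an estimator $\hat G$ returns $G_j$ with probability at least $2/3$ from $n$ observations of $(g_1(X_1),\ldots,g_d(X_d))$, $X\sim P_j$, for every $j$ and all increasing homeomorphisms $g_i$ of $\R$. Then some randomized function of the rank matrix does the same.
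\end{lem}

\begin{proof}
Let $\mathbf X$ be the sample matrix and $L$ a large integer. Write $L\mathbf X=\mathbf T+\mathbf W$, where $\mathbf T$ has integer entries and $\mathbf W$ has entries in $[0,1)$. Let $\mathbf V$ be uniform on $[0,1)^{n\times d}$ and independent of $\mathbf X$. Histograms of a density converge to it in $L^1$, so the total variation distance between $(\mathbf T,\mathbf W)$ and $(\mathbf T,\mathbf V)$ tends to zero as $L\to\infty$. Moreover, with probability tending to one, the entries of $\mathbf T$ lie in $[-L^2,L^2]$, no column of $\mathbf T$ has ties, and the entries of $\mathbf W$ are at most $1-1/L$.

For a tuple $A$ as in Lemma~\ref{lem:ramsey} and a rank matrix $R$, let $A^R$ be the matrix whose $i$th column lists $A_i$ in the order prescribed by $R$. Fix $\delta>0$ and colour $A$ by the array
$$\big(\lfloor\delta^{-1}\PP\{\hat G(A^R+\mathbf V)=G\}\rfloor\big)_{R,G}.$$
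Take sets $I_i=\{h_i(-L^2)<\cdots<h_i(L^2)\}$ as in Lemma~\ref{lem:ramsey}. Choose increasing piecewise linear homeomorphisms with
$$g_i\big((t+w)/L\big)=h_i(t)+w\qquad(t\in\mathbb Z,\ |t|\leq L^2,\ 0\leq w\leq1-1/L).$$
On the event described above, the transformed sample is $A^R+\mathbf W$, where $R$ is the rank matrix of $\mathbf X$, each $A_i\subseteq I_i$, and $(A,R)$ is a function of $\mathbf T$.

Now fix one tuple $B$ with $B_i\subseteq I_i$. Since $A$ and $B$ have the same colour, the rank estimator $\hat G(B^R+\mathbf V)$ succeeds with probability at least $2/3-\delta-o(1)$ under each $P_j$. Randomized maps between two finite sets form a compact set, so we may let $L\to\infty$ and $\delta\to0$.
\end{proof}

Given correlation matrices $\Sigma^0,\Sigma^1$, consider $n$ observations from $N(0,\Sigma^1)$ or from $N(0,\Sigma^0)$. Let $\KL_n$ be the Kullback--Leibler divergence of the first sample law from the second. Let $\KL_n^{\rm rank}$ and $\KL_n^{\rm sign}$ be the corresponding divergences for the rank matrix and the matrix of signs.

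\begin{prop}\label{prop:fano}
Let $\Sigma^0,\Sigma^1$ be admissible matrices of the same size, at most $6$, with different graphs.
\begin{enumerate}
\item[(i)] If $n=n^*(\cE)$, then $\KL_n\geq c\log d$.
\item[(ii)] If $n=n^*(\cN^+)$ and $\Sigma^0,\Sigma^1\in\im$, then $\KL_n^{\rm rank}\geq c\log d$.
\item[(iii)] If $n=n^*(\cT)$, then $n\KL_1^{\rm sign}\geq c\log d$. The same holds for $n=n^*(\cT^+)$ if $\Sigma^0,\Sigma^1\in\im$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $J=\lfloor d/6\rfloor$. Model $0$ is block diagonal, with $J$ blocks $\Sigma^0$ and an identity block on the remaining coordinates. Model $j\in\{1,\ldots,J\}$ has $\Sigma^1$ in block $j$ instead. These models have distinct graphs $G_j$.

Suppose that an estimator succeeds with probability at least $2/3$ in every model. Then some $G_j$ with $j\geq1$ is returned with probability at most $1/(3J)$ under model $0$. By data processing, the divergence of the estimator's input under model $j$ from that under model $0$ is at least
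$$\tfrac23\log(2J)-\tfrac13\log3\;\geq\;\tfrac18\log(2J)\;\geq\;c\log d.$$
For Gaussian data the blocks are independent, so only block $j$ contributes. This proves (i) and, with Lemma~\ref{lem:rank}, also (ii).

For (iii), take observations $X^a=e^{LV_a}Z^a$. Here the $Z^a$ are Gaussian, and the $V_a$ are independent uniform variables on $[0,1]$, independent of the $Z^a$. Lemma~\ref{lem:rank} gives a successful rank estimator for each $L$. As $L\to\infty$, with probability tending to one,
$$\sign(X_i^a-X_i^b)=\sign(Z_i^a)\quad\text{for all $i,a,b$ with }V_a>V_b.$$
The ranks can therefore be simulated from the signs of the $Z^a$ with vanishing error. By compactness, there is a successful estimator based on these signs, and the first part of the proof applies to it.
\end{proof}

\subsection{Two pairs of nearly identical variables}\label{sec:pairs}

Put $r=2\alpha\leq1/6$ and $\sigma^2=1/\kappa\leq1/4$. Define $\varrho\in(0,1)$ by
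\begin{equation}\label{eq:rho}
\frac{\varrho}{1-\varrho^2}=\frac{r}{\sigma^2(1-r^2)}.
\end{equation}
Let $(M,M')$ and $(\zeta,\zeta')$ be independent standard normal pairs with correlations $\varrho$ and $\gamma$, respectively. Set
\begin{equation}\label{eq:pairs}
Z=(M+\sigma\zeta,\;M-\sigma\zeta,\;M'+\sigma\zeta',\;M'-\sigma\zeta').
\end{equation}
Let $\Sigma^0$ and $\Sigma^1$ be the correlation matrices of $Z$ for $\gamma=0$ and $\gamma=r$.

\begin{lem}\label{lem:pairs}
Both matrices are admissible and belong to $\im$. The graph of $\Sigma^0$ is complete and that of $\Sigma^1$ is a four-cycle. Moreover, $\sigma^2/\sqrt{1-\varrho^2}\leq C/\psi$.
\end{lem}

\begin{proof}
Let $u=1/(4(1-\varrho^2))$ and $v_\gamma=1/(4\sigma^2(1-\gamma^2))$. The inverse covariance $\Omega$ of $Z$ has entries
\begin{align*}
\Omega_{ii}&=u+v_\gamma,&\Omega_{13}=\Omega_{24}&=-\varrho u-\gamma v_\gamma,\\
\Omega_{12}=\Omega_{34}&=u-v_\gamma,&\Omega_{14}=\Omega_{23}&=-\varrho u+\gamma v_\gamma.
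\end{align*}
Equation \eqref{eq:rho} says that $\varrho u=rv_r$. Since $1/(1-\varrho^2)\leq1+\varrho/(1-\varrho^2)$, it also gives
\begin{equation}\label{eq:uv}
\frac{u}{v_0}=\frac{\sigma^2}{1-\varrho^2}\leq\sigma^2+\frac r{1-r^2}<\frac12.
\end{equation}
Hence the partial correlations within the pairs are at least $1/3$. For $\gamma=0$, the other four are at least $2r/3\geq\alpha$. For $\gamma=r$, two of them vanish and two are at least $4r/3$. The variance inflation factors are $(1+\sigma^2)(u+v_\gamma)\leq\kappa$. Finally, \eqref{eq:uv} gives $\sigma^2/\sqrt{1-\varrho^2}\leq C(\sigma^2+\sigma\sqrt\alpha)\leq C/\psi$.
\end{proof}

Signs and ranks see $\zeta$ only when it is large enough to change an order. Say that $\zeta$ is \emph{censored at level} $t\geq0$ if one observes $\zeta\mathbf 1\{|\zeta|>t\}$.

\begin{lem}\label{lem:censor}
Censor $\zeta$ and $\zeta'$ at levels $t$ and $t'$. The divergence of the censored pair under $\gamma=r$ from that under $\gamma=0$ is at most $144r^2e^{-(t^2+t'^2)/4}$.
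\end{lem}

\begin{proof}
Let $\Pi$ denote conditional expectation given the censored value of $\zeta$. Put $A=\{|\zeta|>t\}$ and $q=\PP(A)\leq e^{-t^2/2}$. If $k\geq1$ and $q\leq1/2$, then $\E H_k=0$, Cauchy--Schwarz and Lemma~\ref{lem:mehler} give
$$\|\Pi H_k\|_2^2=\E(H_k^2\mathbf 1_A)+\frac{(\E H_k\mathbf 1_A)^2}{1-q}\leq2\,\E(H_k^2\mathbf 1_A)\leq2\cdot3^k\sqrt q.$$
The final bound also holds for $q>1/2$, because $\|\Pi H_k\|_2\leq1$. Define $\Pi'$ and $q'$ in the same way for $\zeta'$. The likelihood ratio of the censored pair is $\Lambda=\sum_kr^k(\Pi H_k)(\Pi'H_k)$. Under $\gamma=0$,
$$\|\Lambda-1\|_2\leq2(qq')^{1/4}\sum_{k\geq1}(3r)^k\leq12r(qq')^{1/4}.$$
The divergence is at most $\|\Lambda-1\|_2^2$.
\end{proof}

\subsection{Information in signs and in ranks}

\begin{prop}\label{prop:info}
For the matrices of Section~\ref{sec:pairs},
$$\KL_n\leq C\alpha^2n,\qquad\KL_1^{\rm sign}\leq\frac{C\alpha^2}{\psi},\qquad\KL_n^{\rm rank}\leq C\alpha^2\min\Big\{n,\frac{n^2}{\sqrt\kappa}\Big\}.$$
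\end{prop}

\begin{proof}
The law of $(M,M')$ does not depend on $\gamma$, so we may reveal these variables and condition on them. The first bound is then Lemma~\ref{lem:censor} with $t=t'=0$.

The signs of \eqref{eq:pairs} are determined by $(M,M')$ and by $(\zeta,\zeta')$ censored at levels $|M|/\sigma$ and $|M'|/\sigma$. The density of $(M,M')$ is at most $1/(2\pi\sqrt{1-\varrho^2})$. Hence
$$\KL_1^{\rm sign}\leq144r^2\,\E e^{-(M^2+M'^2)/(4\sigma^2)}\leq\frac{Cr^2\sigma^2}{\sqrt{1-\varrho^2}}\leq\frac{C\alpha^2}{\psi}.$$

For ranks we may assume $n\geq2$, and we reveal information in two rounds. First reveal each $\zeta_a$ censored at level
$$t_a=\min_{b\neq a}|M_a-M_b|/(2\sigma).$$
Call $a$ \emph{exposed} if $|M_a-M_b|<2\sigma|\zeta_b|$ for some $b\neq a$. This inequality forces $|\zeta_b|>t_b$, so exposure of $a$ is determined by the first-round data of the other observations. In the second round, reveal $\zeta_a$ for every exposed $a$. In both rounds, do the same for the primed variables.

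These data determine the ranks. Indeed, if $2\sigma\max\{|\zeta_a|,|\zeta_b|\}\leq|M_a-M_b|$, then the first two columns almost surely order $a,b$ as $M$ does. Otherwise both $\zeta_a$ and $\zeta_b$ have been revealed. The first round tells us which case holds. The last two columns are treated in the same way.

Put $\tau_a=0$ if $a$ is exposed and $\tau_a=t_a$ otherwise, and define $\tau_a'$ likewise. The pairs $(\zeta_a,\zeta_a')$ remain independent given the first round. The chain rule therefore splits the divergence into a first-round term and a second-round term for each $a$. Given the $M$'s, the levels $(\tau_a,\tau_a')$ are independent of $(\zeta_a,\zeta_a')$. So these two terms add up to the expected divergence of a pair censored at $(\tau_a,\tau'_a)$. With expectation under $\gamma=r$,
$$\KL_n^{\rm rank}\leq144r^2\sum_a\E e^{-(\tau_a^2+\tau_a'^2)/4}.$$

Now $e^{-\tau_a^2/4}\leq\sum_{b\neq a}w_b(M_a-M_b)$, where
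$$w_b(x)=e^{-x^2/(16\sigma^2)}+\mathbf 1\{|x|<2\sigma|\zeta_b|\},\qquad\int w_b\leq C\sigma(1+|\zeta_b|).$$
The same holds for the primed variables. For $b,b'\neq a$, the density of $(M_a-M_b,M'_a-M'_{b'})$ is at most $C$ if $b\neq b'$, and at most $C/\sqrt{1-\varrho^2}$ if $b=b'$. Integrating first over the $M$'s gives
$$\KL_n^{\rm rank}\leq Cr^2\Big(n^3\sigma^2+\frac{n^2\sigma^2}{\sqrt{1-\varrho^2}}\Big)\leq C\alpha^2\Big(\frac{n^3}\kappa+\frac{n^2}\psi\Big).$$
Since $\psi\geq\sqrt\kappa$, this proves the last bound when $n\leq\sqrt\kappa$. For larger $n$, use $\KL_n^{\rm rank}\leq\KL_n$.
\end{proof}

Propositions~\ref{prop:fano} and~\ref{prop:info} give $n^*(\cT^+)\geq cN\psi$. They also give $n^*(\cN^+)\geq cN$ and $n^*(\cN^+)^2\geq cN\sqrt\kappa$. These are the lower bounds in Theorem~\ref{th:main}.

\section{Learning positive partial correlation graphs}\label{sec:upper}

In this section $\Sigma\in\im$, so all angles lie in $[0,\pi/2]$. Accurate estimates of the entries of $\Sigma$ are not enough for our purpose. We estimate covariances between differences of variables, each on its own scale.

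\subsection{Geometry of inverse M-matrices}

Let $e_1,\ldots,e_d$ be the standard basis and $\beta_i=\sum_jK_{ij}$. Then
\begin{equation}\label{eq:column}
Ke_i=\beta_ie_i+\sum_{j\neq i}|K_{ij}|(e_i-e_j).
\end{equation}
The next lemma shows that this expansion involves little cancellation. It is close in spirit to the result of Kelner et al.\ (2020) that one greedy regression step leaves a problem with small $\ell_1$ norm.

\begin{lem}\label{lem:column}
For $i\neq j$, $|K_{ij}|\leq\Sigma_{ij}/(1-\Sigma_{ij}^2)$. If $G(K)$ has degree at most $\Delta$, then
$$|\beta_i|+\sum_{j\neq i}|K_{ij}|\theta_{ij}\leq3\sqrt{\Delta K_{ii}}.$$
\end{lem}

\begin{proof}
Let $A=\{i,j\}$ and let $B$ be its complement. In
$$(\Sigma_{AA})^{-1}=K_{AA}-K_{AB}K_{BB}^{-1}K_{BA},$$
the subtracted matrix has nonnegative entries by Lemma~\ref{lem:im}. Comparing off-diagonal entries proves the first claim.

The identity $(K\Sigma)_{ii}=1$ gives
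\begin{equation}\label{eq:rowsum}
\sum_{j\neq i}|K_{ij}|\Sigma_{ij}=K_{ii}-1,\qquad\beta_i=1-\sum_{j\neq i}|K_{ij}|(1-\Sigma_{ij}).
\end{equation}
By the first claim, $(K_{ij}\sin\theta_{ij})^2\leq|K_{ij}|\Sigma_{ij}$. Cauchy--Schwarz then yields $\sum_{j\neq i}|K_{ij}|\sin\theta_{ij}\leq\sqrt{\Delta K_{ii}}$. To conclude, use $K_{ii}\geq1$ and the bounds $1-\cos\theta\leq\sin\theta$ and $\theta\leq\frac\pi2\sin\theta$ on $[0,\pi/2]$.
\end{proof}

Fix pairs $i\neq j$ and $k\neq l$, which may overlap. Let $D$ be the largest angle among $u_i,u_j,u_k,u_l$, and put
$$p_{ijkl}=\frac{\theta_{ij}\theta_{kl}}D,\qquad Q_{ijkl}=(e_i-e_j)^T\Sigma(e_k-e_l).$$
Note that $p_{ijkl}\leq\min\{\theta_{ij},\theta_{kl}\}$. Call the pairs \emph{separated} if $\max\{\theta_{ij},\theta_{kl}\}<D/4$. In that case the triangle inequality shows that all four angles between the pairs are at least $D/2$. If the pairs are not separated, then $\min\{\theta_{ij},\theta_{kl}\}\leq4p_{ijkl}$.

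\begin{lem}\label{lem:four}
$|Q_{ijkl}|\leq Cp_{ijkl}^2$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:im}, partial correlations in $3\times3$ principal submatrices are nonnegative. Thus $\Sigma_{jm}\geq\Sigma_{ij}\Sigma_{im}$, which also holds for $m\in\{i,j\}$. By symmetry in $i$ and $j$,
\begin{equation}\label{eq:three}
|\Sigma_{im}-\Sigma_{jm}|\leq1-\Sigma_{ij}\leq\theta_{ij}^2/2\qquad\text{for all }m.
\end{equation}
Hence $|Q_{ijkl}|\leq\min\{\theta_{ij},\theta_{kl}\}^2$, which suffices if the pairs are not separated.

If they are separated, the four indices are distinct. Replace $\Sigma$ by the corresponding $4\times4$ submatrix, and let $K$ and $\beta_i$ refer to its inverse. The vector $y=\Sigma(e_k-e_l)$ satisfies $y_i-y_j=Q_{ijkl}$, and $\|y\|_\infty\leq\theta_{kl}^2/2$ by \eqref{eq:three}. The equation $(Ky)_i=0$ can be written as
$$K_{ii}(y_i-y_j)=|K_{ik}|(y_k-y_j)+|K_{il}|(y_l-y_j)-\beta_iy_j.$$
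Lemma~\ref{lem:column} gives $|K_{ik}|,|K_{il}|\leq C/D^2$. It also gives $|K_{im}|(1-\Sigma_{im})\leq1/2$, so $|\beta_i|\leq1$ by \eqref{eq:rowsum}. Since $1/K_{ii}\leq\theta_{ij}^2$ and $D\leq\pi/2$, we obtain $|Q_{ijkl}|\leq C\theta_{ij}^2\theta_{kl}^2/D^2$.
\end{proof}

The same quantity controls the probability that both pairs are discordant.

\begin{lem}\label{lem:wedge}
Realize $u_i,u_j,u_k,u_l$ in $\R^4$. Let $W\sim N(x,I_4)$ and $S_m=\sign\langle u_m,W\rangle$. Then
\begin{align*}
\PP(S_i\neq S_j)&\leq C\theta_{ij}(1+|x|^2),\\
\PP(S_i\neq S_j,\ S_k\neq S_l)&\leq Cp_{ijkl}(1+|x|^2).
\end{align*}
\end{lem}

\begin{proof}
The law of $W$ is a mixture of uniform laws on balls with centre $x$ and radius $R$, where $R^2\sim\chi_6^2$. Condition on $R$. If $S_i\neq S_j$, then
$$|\langle u_i,W\rangle|\leq|\langle u_i-u_j,W\rangle|\leq\theta_{ij}(|x|+R).$$
The density of $\langle u_i,W\rangle$ is at most $C/R$. Since $\E R^{-2}<\infty$, this proves the first bound, and also the second when the pairs are not separated.

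For separated pairs, the density of $(\langle u_i,W\rangle,\langle u_k,W\rangle)$ is at most $C/(R^2\sin\theta_{ik})\leq C/(R^2D)$. The second probability is therefore at most $Cp_{ijkl}\,\E(1+|x|/R)^2$.
\end{proof}

\subsection{Estimating differences of angles}

By Lemma~\ref{lem:sign},
\begin{align}
\theta_{jk}-\theta_{ik}&=\tfrac\pi2\,\E[(S_i-S_j)S_k],\label{eq:first}\\
\theta_{ik}-\theta_{il}-\theta_{jk}+\theta_{jl}&=-\tfrac\pi2\,\E[(S_i-S_j)(S_k-S_l)].\label{eq:second}
\end{align}
We call \eqref{eq:first} a \emph{contrast of size} $\theta_{ij}$, and \eqref{eq:second} a contrast of size $p_{ijkl}$. Taking $k=i$ in \eqref{eq:first} gives $\theta_{ij}$ itself. By Lemma~\ref{lem:wedge}, a contrast of size $p$ has the form $\E h(S)$, where $|h|\leq2\pi$ and $\PP(h(S)\neq0)\leq Cp$.

We estimate contrasts by medians of means; see Joly and Lugosi (2016) for their use with $U$-statistics. To obtain the right dependence on the confidence level in part (ii) below, we also use the deletion method (Janson and Ruci\'nski, 2004).

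\begin{lem}\label{lem:mom}
Let $\ell\geq1$ be an integer and $n\geq C\ell$. A contrast of size $p$ has a rank-based estimator, computable in $O(n^2)$ operations without knowing $p$, whose error is, with probability at least $1-Ce^{-\ell}$, at most
\begin{enumerate}
\item[(i)] $C\sqrt{p\ell/n}$ for an arbitrary generator;
\item[(ii)] $C\big(p\sqrt{\ell/n}+\sqrt{p\ell}/n\big)$ if $X$ is known to be Gaussian.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Disjoint pairs of observations give $\lfloor n/2\rfloor$ independent copies of $h(S)$, each with variance at most $Cp$. Split them into $8\ell$ groups of nearly equal size. By Chebyshev's inequality, each group mean has the stated accuracy with probability at least $3/4$. By Hoeffding's inequality, their median has it with probability at least $1-e^{-\ell}$.

(ii) Write the relevant coordinates of an observation as $X_m=\langle u_m,W\rangle$, with $W\sim N(0,I_4)$. Let $h(w,w')$ be the value of $h$ on the signs of the difference of two observations. Split the sample into $W_1,\ldots,W_\nu$ and $W'_1,\ldots,W'_\nu$, where $\nu=\lfloor n/2\rfloor$, and put
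$$H(w')=\frac1\nu\sum_{a=1}^\nu h(W_a,w').$$
The estimator is the median of $8\ell$ group means of $H(W'_1),\ldots,H(W'_\nu)$.

By Lemma~\ref{lem:wedge}, $\E|h(w,W')|$ and $\E|h(W,w)|$ are at most $Cp(1+|w|^2)$. Define
$$h_1(w)=\E h(w,W'),\qquad h_2(w,v)=\E|h(w,W')h(v,W')|.$$
Then $\E h_2(W_1,W_1)\leq Cp$, and conditioning on $W'$ gives $\E h_2(W_1,W_2)\leq Cp^2$. Thus $\sum_{a,b}\E h_2(W_a,W_b)\leq\mu:=C(np+n^2p^2)$. We claim that each of the following events has probability at least $1-2e^{-\ell}$.
\begin{enumerate}
\item[(a)] $|\nu^{-1}\sum_ah_1(W_a)-\E h(S)|\leq Cp\sqrt{\ell/n}$.
\item[(b)] $\sum_{a\in A}(1+|W_a|^2)\leq C\sqrt{n\ell}$ for every $A$ with $|A|\leq2\ell$.
\item[(c)] $\sum_{a,b\notin A}h_2(W_a,W_b)\leq e\mu$ for some $A$ with $|A|\leq2\ell$.
\end{enumerate}
For (a), apply Bernstein's inequality, noting that $h_1(W)/p$ has bounded subexponential norm. For (b), a $\chi^2_{8\ell}$ tail bound and a union bound over sets of size $2\ell$ bound all the sums by $C\ell\log(en/\ell)\leq C\sqrt{n\ell}$.

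For (c), sum $\prod_{s=1}^\ell h_2(W_{a_s},W_{b_s})$ over all sequences of ordered pairs for which the sets $\{a_s,b_s\}$ are mutually disjoint. By independence, this sum has expectation at most $\mu^\ell$. If (c) fails, summing over one pair at a time shows that it is at least $(e\mu)^\ell$. Markov's inequality proves the claim.

Condition on $W_1,\ldots,W_\nu$ satisfying (a)--(c). Write $H=H_{\rm out}+H_{\rm in}$, according as $a$ lies outside or inside the set $A$ in (c). Then
$$\E H_{\rm out}(W')^2\leq C(p/n+p^2),\qquad\E|H_{\rm in}(W')|\leq Cp\sqrt{\ell/n}.$$
Apply Chebyshev's inequality to the first part and Markov's inequality to the second. With probability at least $3/4$, a group mean lies within the stated error of $\E H(W')=\nu^{-1}\sum_ah_1(W_a)$. The groups are conditionally independent, so taking the median and using (a) completes the proof.
\end{proof}

\subsection{A linear program}

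The last ingredient is a version of the CLIME estimator (Cai et al., 2011) for a redundant system of vectors. Its self-calibrating constraint follows Rosenbaum and Tsybakov (2010) and Zhao and Liu (2014).

\begin{lem}\label{lem:lp}
Let $B$ be a matrix with $d$ rows such that $Ke_i=Bt^i$ for each $i$. Suppose that $\hat\Gamma$ is within $\lambda$ of $\Gamma=B^T\Sigma B$ in every entry. For each $i$, let $\hat t^i$ be the $t$-component of a solution of
$$\min_{t,T}\ T\quad\text{subject to}\quad\|t\|_1\leq T,\quad\|\hat\Gamma t-B^Te_i\|_\infty\leq\lambda T.$$
Then $\hat K_{ji}=(B\hat t^i)_j$ satisfies $|\hat K_{ji}-K_{ji}|\leq2\lambda\|t^i\|_1\|t^j\|_1$.
\end{lem}

\begin{proof}
Since $\Gamma t^i=B^Te_i$, the point $(t^i,\|t^i\|_1)$ is feasible. It follows that $\|\Gamma\hat t^i-B^Te_i\|_\infty\leq2\lambda\|t^i\|_1$. Now use the identity $\hat K_{ji}-K_{ji}=(t^j)^T(\Gamma\hat t^i-B^Te_i)$.
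\end{proof}

\begin{thm}\label{th:upper}
Let $Y\sim\TE(\Sigma)$ be positive, with degree at most $\Delta$ and $\max_iK_{ii}\leq\kappa$. Let $0<\varepsilon\leq1$ and put
$$N_\varepsilon=\Delta^2\varepsilon^{-2}\log d,\qquad\psi_\varepsilon=\min\{\kappa,\sqrt{\kappa\Delta/\varepsilon}\}.$$
There is a polynomial-time rank-based estimator, with inputs $\Delta$ and $\varepsilon$, such that for $n\geq CN_\varepsilon\psi_\varepsilon$, with probability at least $1-1/d$,
$$|\hat K_{ij}-K_{ij}|\leq\varepsilon\sqrt{K_{ii}K_{jj}}\qquad\text{for all }i,j.$$
If $X$ is known to be Gaussian, then $n\geq C(N_\varepsilon+\sqrt{N_\varepsilon\psi_\varepsilon})$ suffices.
\end{thm}

\begin{proof}
Let $\eta=c_0\varepsilon/\Delta$, where $c_0\leq1/2$ is a small absolute constant, and put
$$p_0=\tfrac13\max\{1/\kappa,\sqrt{\eta/\kappa}\}.$$
Apply Lemma~\ref{lem:mom} with $\ell=\lceil C\log d\rceil$ to each of the at most $2d^4$ contrasts. Under either condition on $n$, with probability at least $1-1/d$, every contrast of size $p\geq p_0$ is estimated to within $\eta p$. We work on this event. By \eqref{eq:minangle}, it covers all contrasts \eqref{eq:first}. In particular, we have estimates with $|\hat\theta_{ij}-\theta_{ij}|\leq\eta\theta_{ij}$.

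We first construct estimates satisfying
\begin{equation}\label{eq:Qhat}
|\hat Q_{ijkl}-Q_{ijkl}|\leq C\eta\,\theta_{ij}\theta_{kl}.
\end{equation}
Write $p=p_{ijkl}$ and let $\hat D$ be the largest estimated angle among the four indices. The ratio $\hat\theta_{ij}\hat\theta_{kl}/\hat D^2$ is within a factor $9$ of $p^2/(\theta_{ij}\theta_{kl})$. If this estimated ratio is at most $\eta$, set $\hat Q_{ijkl}=0$. Lemma~\ref{lem:four} then gives \eqref{eq:Qhat}.

Otherwise $p^2\geq\eta/(9\kappa)$ by \eqref{eq:minangle}. We always have $p\geq2/(\pi\kappa)$, so $p\geq p_0$. Let $m$ be the contrast \eqref{eq:second}, and put $x=\theta_{ik}$, $y=\theta_{jk}-\theta_{ik}$ and $z=\theta_{il}-\theta_{ik}$. Then $Q_{ijkl}=F(x,y,z,m)$, where
$$F(x,y,z,m)=\cos x-\cos(x+y)-\cos(x+z)+\cos(x+y+z+m).$$
Let $\hat Q_{ijkl}$ be the value of $F$ at the estimates of its arguments. Their errors are at most $\eta D$, $\eta\theta_{ij}$, $\eta\theta_{kl}$ and $\eta p$, respectively. On the segment between the true and estimated arguments, we have $|x|\leq2D$, $|y|\leq2\theta_{ij}$, $|z|\leq2\theta_{kl}$ and $|m|\leq Cp$. On that segment, therefore,
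\begin{align*}
|\partial_xF|&\leq|yz|+|m|\leq Cp,&|\partial_yF|&\leq|z+m|\leq C\theta_{kl},\\
|\partial_mF|&\leq|x+y+z+m|\leq CD,&|\partial_zF|&\leq|y+m|\leq C\theta_{ij}.
\end{align*}
Each derivative times the corresponding error is at most $C\eta\theta_{ij}\theta_{kl}$. This proves \eqref{eq:Qhat}.

The same substitution estimates $(e_i-e_j)^T\Sigma e_k=\cos x-\cos(x+y)$ to within $C\eta\theta_{ij}$, because its partial derivatives are bounded by $|y|$ and $1$. It also estimates $\Sigma_{ik}=\cos x$ to within $C\eta$.

Let $B$ have the columns $e_i$ and $(e_i-e_j)/\hat\theta_{ij}$ for $i<j$. We have estimated every entry of $B^T\Sigma B$ to within $\lambda=C_1\eta$, where $C_1$ is absolute and does not depend on $c_0$. By \eqref{eq:column} and Lemma~\ref{lem:column}, $Ke_i=Bt^i$ with $\|t^i\|_1\leq5\sqrt{\Delta K_{ii}}$. Lemma~\ref{lem:lp} gives the error bound $50C_1\eta\Delta\sqrt{K_{ii}K_{jj}}$, and we choose $c_0\leq1/(50C_1)$. The computation takes $O(d^4n^2)$ operations and $d$ linear programs with $O(d^2)$ variables and constraints.
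\end{proof}

To recover the graph, take $\varepsilon=\alpha/4$ and join $i<j$ when
\begin{equation}\label{eq:threshold}
|\hat K_{ij}|>\tfrac\alpha2\sqrt{\hat K_{ii}\hat K_{jj}}.
\end{equation}
After division by $\sqrt{K_{ii}K_{jj}}$, the right side lies in $[3\alpha/8,5\alpha/8]$. The left side is at most $\alpha/4$ for a missing edge and at least $3\alpha/4$ for an edge. Since $N_\varepsilon=16\Delta^2N$ and $\psi_\varepsilon\leq2\sqrt\Delta\,\psi$, this completes the proof of Theorem~\ref{th:main}.

\section{Two benchmarks}\label{sec:bench}

\subsection{An example without positivity}

With negative partial correlations, a group of variables can be nearly collinear although no two of them are nearly identical. Signs then carry much less information.

\begin{prop}
If $\Delta\geq5$, then $c\kappa^2N\leq n^*(\cT)\leq C\Delta^4\kappa^2N$.
\end{prop}

\begin{proof}
For the upper bound, let $\hat\Gamma_{ij}=\sin(\frac\pi2\hat\tau_{ij})$, where $\hat\tau$ is the sample Kendall's tau matrix. By Lemma~\ref{lem:sign} and Hoeffding's inequality, with probability at least $2/3$ Lemma~\ref{lem:lp} applies with $B=I$ and $\lambda=C\sqrt{\log d/n}$. Now use $\|Ke_i\|_1\leq(\Delta+1)\sqrt{\kappa K_{ii}}$ and the rule \eqref{eq:threshold}.

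For the lower bound, let $\mathbf 1=(1,1,1)$ and let $W,W'$ be independent standard normal vectors in the plane $\mathbf 1^\perp$. Take $(\zeta,\zeta')$ independent of them, with correlation $\gamma\in\{0,r\}$ as before. Put $\sigma^2=1/(3\kappa)$ and
$$Z=(W+\sigma\zeta\mathbf 1,\;W'+\sigma\zeta'\mathbf 1)\in\R^6.$$
With $v=\kappa/(3(1-\gamma^2))\geq4/3$, the inverse covariance has entries $v+2/3$ on the diagonal, $v-1/3$ within a triple, and $-\gamma v$ between triples. The variances are $2/3+\sigma^2\leq3/4$. Hence both correlation matrices are admissible, and their graphs differ.

For $s\in\{\pm1\}^3$, let $q_s(t)=\PP(\sign(W+t\mathbf 1)=s)$. The sign pattern $(s,s')$ has probability $\E[q_s(\sigma\zeta)q_{s'}(\sigma\zeta')]$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence and using Lemma~\ref{lem:mehler},
$$\KL_1^{\rm sign}\leq r^2\Big(\sum_s\frac{\var q_s(\sigma\zeta)}{\E q_s(\sigma\zeta)}\Big)^2.$$
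If $s\neq\pm\mathbf 1$, then $q_s$ is Lipschitz and bounded away from zero on $[-1,1]$, so its term is at most $C\sigma^2$. The value $q_{\mathbf 1}(t)$ is zero for $t\leq0$. For $t>0$, it is the Gaussian measure of a fixed triangle dilated by $t$. Thus $\E q_{\mathbf 1}(\sigma\zeta)\geq c\sigma^2$ and $\E q_{\mathbf 1}(\sigma\zeta)^2\leq C\sigma^4$, and likewise for $-\mathbf 1$. Hence $\KL_1^{\rm sign}\leq C\alpha^2/\kappa^2$, and Proposition~\ref{prop:fano}(iii) applies.
\end{proof}

\subsection{Elliptical observations}

If the elliptical vector itself is observed, an unknown generator introduces no dependence on $\kappa$.

\begin{prop}
$cN\leq n^*(\cE)\leq C\Delta N$.
\end{prop}

\begin{proof}
The lower bound follows from Propositions~\ref{prop:fano}(i) and~\ref{prop:info}.

For nonzero $v,w$, the probability that $v^T(X-X')$ and $w^T(X-X')$ have opposite signs is $1/\pi$ times the angle between $v$ and $w$ in the inner product $\Sigma$. For $v,w$ supported on a fixed set of at most $4\Delta+2$ coordinates, these events have Vapnik--Chervonenkis dimension $O(\Delta)$. Uniform convergence and a union bound over supports show that, with probability at least $2/3$, disjoint pairs of observations estimate all such angles to within $\eta=C\sqrt{\Delta\log d/n}$. Return the graph of any admissible $\Sigma'$ that matches the estimates to this accuracy.

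Fix $i\neq j$, and let $A$ consist of $i,j$ and their neighbours in either graph. For both matrices, restriction to $A$ preserves the partial correlation of $i$ and $j$. Let $\lambda_1\geq\lambda_2$ be the extreme eigenvalues of $\Sigma'_{AA}$ relative to $\Sigma_{AA}$, with $\Sigma$-orthonormal eigenvectors $v,w$. The vectors $v+w$ and $v-w$ are $\Sigma$-orthogonal, so their $\Sigma'$-cosine $(\lambda_1-\lambda_2)/(\lambda_1+\lambda_2)$ is at most $2\eta$. For $\eta\leq1/4$ this gives
$$(\Sigma_{AA})^{-1}\preceq\lambda_1(\Sigma'_{AA})^{-1}\preceq(1+8\eta)(\Sigma_{AA})^{-1}.$$
The two partial correlations therefore differ by at most $C\eta$. When $n\geq C\Delta N$ this is less than $\alpha$, and the graphs agree.
\end{proof}

\section{Discussion}

The population results of Rossell and Zwiernik (2021) hold whatever the collinearity. Our lower bounds show that they have no equally uniform finite-sample counterpart in transelliptical models. At the same time, our upper bound supports their case for nonnegative partial correlations: for fixed degree and edge strength, this constraint saves a factor of order $\kappa^{3/2}$ in the sample size.

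The results have three limits. First, we have not determined the dependence on $\Delta$, and even for fixed $\Delta$ the two sides of \eqref{eq:main2} can differ by a factor of order $\alpha^{-1/4}$. Second, the least favourable generator in \eqref{eq:main1} is a scale mixture of normals whose mixing variable is bounded but has a spread that grows with $n$. The bound does not assert that a fixed family, such as a $t$ copula with given degrees of freedom, is equally hard. Third, our estimator was designed for the proof. We do not know whether the M-matrix constrained likelihood estimator, applied to the sine-transformed Kendall's tau matrix, attains the rate in \eqref{eq:main1}.

\end{document}
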